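# Multi-Server Private Linear Transformation with Joint Privacy over a Fixed Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user wants one linear combination of $D$ out of $K$ messages replicated on $N\ge2$ non-colluding servers, and must hide the support of the combination from each server. The coefficients are uniformly random nonzero elements of a prime field $\mathbb F_q$. For $q\ge K$, the capacity is known to equal that of private information retrieval with $K-D+1$ messages. We ask what this effective number of messages becomes when the field stays fixed as the database grows. For fixed $N$ and fixed $q\ge3$, we prove that it is $\Theta(m\log(eK/m))$, where $m=K-D\ge1$. The converse covers nonlinear protocols. For fixed $m$ this number is logarithmic in $K$, whereas the known approach of announcing a common code to all servers makes it polynomial in $K$. For two servers, fixed $q\ge3$ and fixed $m$, we also find the exact exponent for linear protocols: the linear capacity is $1/2+K^{-m+o(1)}$, and one symbol per message suffices to attain this exponent.

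## I. Introduction

### A. Motivation

In Private Linear Transformation (PLT) with joint privacy, a user computes $L$ linear combinations of $D$ out of $K$ messages while hiding which $D$ messages are involved. Let $\Phi(A,B)=(1+A+\dots+A^{B-1})^{-1}$. Kazemi and Sprintson [1] showed that for $L=1$ and $N$ servers the capacity is $\Phi(1/N,K-D+1)$. Hiding the coefficients as well lowers it to $\Phi(1/N,K)$ [4].

The improvement comes from the randomness of the coefficients, which lets the user embed the demand in a random MDS code. The protocol therefore assumes $q\ge K$. However, the field is part of the demand. A user who wants a signed sum over $\mathbb F_3$ cannot move to an extension field, because the coefficients would no longer be uniform there. We ask how much of the improvement survives over a fixed field, and whether a common code is still the right way to obtain it.

### B. Previous and Related Work

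The single-server PLT capacity over large fields was found in [3], where a possible dependence on $q$ is noted. The multi-server formula for $L=1$ was also obtained by Esmati and Heidarzadeh [2], who take the supremum over all fields.

The protocols of [1], [2] have two stages. The user first announces a linear code that contains the demand and a word with each possible support. The user then runs the Private Computation (PC) scheme of Sun and Jafar [4] on that code. A code of dimension $\rho$ gives rate $\Phi(1/N,\rho)$.

The converses of [1], [2] use a reduction from Private Information Retrieval (PIR) with private side information [6], and the resulting bound does not involve $q$. That PIR problem can be solved at capacity without MDS codes when the servers outnumber the side information messages [7]. Lu and Jafar [8] showed that field size does affect single-server PIR with private coded side information. We know of no earlier field-dependent converse for multi-server PLT, and of no protocol for $L=1$ that beats the two-stage approach.

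### C. Main Contributions

We treat $L=1$ and write the capacity over $\mathbb F_q$ as $\Phi(1/N,r)$. For fixed $N\ge2$ and fixed prime $q\ge3$, we determine $r$ up to a constant factor for all $D<K$. Our protocols announce no common code. For two servers and fixed $K-D$, we determine the leading constant among linear protocols.

Several tools are borrowed:

- The entropy recursion is that of [5]. We combine it with the second-moment argument behind the leftover hash lemma [12].
- Our queries have the additive form of [9], [10], and zero queries go unanswered as in [11].
- The linear converse uses Petridis's proof of Plünnecke's inequality [13], in a version for dimensions of subspaces (compare [14]). Its maximizing subspaces are the terms of a Harder–Narasimhan filtration.

All the versions of these tools that we need are proved below.

## II. Problem Formulation

### A. Basic Notation

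Let $q$ be a prime, and measure entropy in $q$-ary units. Let $1\le D<K$, and let $\mathbb W$ be the set of $D$-subsets of $[K]$. Put
$$m=K-D,\qquad F=|\mathbb W|=\binom Km,\qquad d=m(q-1).$$
For real $r>0$ and $N\ge2$, let $\Phi(1/N,r)=(1-1/N)/(1-N^{-r})$.

### B. Setup and Assumptions

Each of $N\ge2$ non-colluding servers stores independent uniform messages $X_1,\dots,X_K\in\mathbb F_q^S$. The support $W$ is uniform on $\mathbb W$. Given $W$, the coefficient vector $v\in\mathbb F_q^K$ is uniform among the vectors with support exactly $W$. The demand is $vX=\sum_jv_jX_j$.

The user sends a randomized query $Q_n$ to server $n$. The queries take finitely many values, and $(v,Q_1,\dots,Q_N)$ is independent of $X$. The answer $A_n$ is a function of $Q_n$ and $X$.

### C. Privacy and Recoverability Conditions

*Privacy* requires each $Q_n$ to be independent of $W$. *Recoverability* requires $vX$ to be determined by $v$, the queries and the answers.

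A protocol is *linear* if each answer is linear in $X$ for every query. Such an answer is described by a subspace $\mathcal A_n\subseteq\mathbb F_q^K\otimes\mathbb F_q^S$, and recoverability means $v\otimes\mathbb F_q^S\subseteq\sum_n\mathcal A_n$.

### D. Problem Statement

The rate is $S/\sum_nH(A_n\mid Q_n)$. Using $H(A_n)$ instead, as in [1], gives the same capacity, since one set of queries can be reused on many blocks of symbols. We define the *gain* $\gamma$ of a protocol by writing its rate as $(1-1/N)/(1-\gamma)$.

Let $C_q$ be the supremum of rates over all $S$ and all protocols, and let $C_q^{\rm lin}$ be the supremum over linear protocols. Define the *effective numbers of messages* $r_q$ and $r_q^{\rm lin}$ by
$$C_q=\Phi(1/N,r_q),\qquad C_q^{\rm lin}=\Phi(1/N,r_q^{\rm lin}).$$
Thus $N^{-r_q}$ is the supremum of the gains. For $q\ge K$, both numbers equal $m+1$ [1].

## III. Main Results

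**Theorem 1.** *For every prime $q$ and every $N\ge2$,*
$$r_q\ \ge\ \max\Big\{m+1,\ \frac{\log F}{\log(qN^2)}-3\Big\}.\tag{1}$$
*If $q\ge3$, then with $T=2(q^{N-1}-1)/(q-1)$,*
$$r_q\le r_q^{\rm lin}\le T\big(\log_NF+(N-1)m\log_Nq+4\big).\tag{2}$$
*Hence, for $q\ge 3$, both numbers are $\Theta(m\log(eK/m))$, with constants depending only on $N$ and $q$.*

The last assertion follows from $(K/m)^m\le F\le(eK/m)^m$.

**Corollary 1.** *Fix $N\ge2$ and $m\ge1$, and let the prime $q$ depend on $K$. The capacity stays bounded away from $1-1/N$ as $K\to\infty$ if and only if $q\ge K^\varepsilon$ for some $\varepsilon>0$ and all large $K$.*

**Theorem 2.** *Let $q\ge3$ be prime.*

*(i) For fixed $q$, $m$ and $N\ge2$, we have $r_q^{\rm lin}\ge(1-o(1))\log_NF$ as $K\to\infty$.*

*(ii) For $N=2$ and $D\ge2m$, a linear protocol with $S=1$ achieves rate $\frac12+\frac1{2F}$.*

*Hence, for two servers and fixed $q$ and $m$, $C_q^{\rm lin}=\frac12+K^{-m+o(1)}$.*

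**Remark 1.** A code that contains a word with each support in $\mathbb W$ has dimension at least $F^{1/d}-1$. This is a standard polynomial-method bound, and it also follows from Lemma 4. For fixed $m$ and $q\ge3$, every two-stage protocol therefore has gain $\exp(-\Omega(K^{1/(q-1)}))$. By Theorem 1 the optimal gain is $K^{-\Theta(1)}$. So over a fixed field, the best single-server code followed by the best PC scheme is far from optimal in gain.

**Remark 2.** The condition $q\ge3$ is necessary. Over $\mathbb F_2$ the coefficients are deterministic, and the problem is PC with the vectors of weight $D$ as candidate functions. By [4], $r_2=K$ for odd $D$ and $r_2=K-1$ for even $D$.

**Remark 3.** We do not determine the leading constant for $N\ge3$. We also do not know whether Theorem 2(i) holds for nonlinear protocols.

## IV. Proof of Theorem 1

### A. Converse proof

Fix a protocol with gain $\gamma>0$. Let $Q=(n,Q_n)$ for a uniformly random server $n$. Given $Q$, the support $W$ is uniform.

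For a value of $Q$ and a subspace $U\subseteq\mathbb F_q^K$, let $e(Q,U)$ be the entropy of the answer to $Q$ given $UX=(uX)_{u\in U}$. Put $e(Q)=e(Q,\{0\})$ and
$$a=\mathbb E\,e(Q)=\frac{(1-\gamma)S}{N-1}.$$

**Lemma 1.** *Fix a realization $(v,Q_1,\dots,Q_N)$ and subspaces $U'\subset U$ with $v\in U\setminus U'$. For every $n$,*
$$\sum_{i=1}^N e(Q_i,U')\ge S+e(Q_n,U).$$

*Proof.* The left side is at least $H(A_1,\dots,A_N\mid U'X)$. The demand $vX$ is a function of the answers and is independent of $U'X$. So this entropy equals $S+H(A_1,\dots,A_N\mid U'X,vX)$, which is at least the right side. ∎

*The first bound in (1).* This is the bound of [1]. Let $U_t$ consist of the vectors that vanish on $[t]$, and let $a_t=\mathbb E\,e(Q,U_t)$, so that $a_0=0$ and $a_t\le a$. For $t\le m$, condition on a support that avoids $[t]$ and contains $t+1$. This does not change the law of $Q$, so Lemma 1 gives $Na_{t+1}\ge S+a_t$. Iterating gives $\gamma\le N^{-(m+1)}$.

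*The second bound in (1).* We replace coordinate subspaces by random ones. Let $\ell=(\ell_1,\dots,\ell_k)$ be independent uniform linear functionals on $\mathbb F_q^K$, independent of the protocol. Redefine $U_t=\bigcap_{i\le t}\ker\ell_i$ and $a_t=\mathbb E\,e(Q,U_t)$.

For $t<k$, let $\mathcal E_t$ be the event $v\in U_t\setminus U_{t+1}$. For every fixed $v\neq0$, it has probability $p_t=q^{-t}(1-1/q)$. Put
$$\rho_t=\mathbb P(\mathcal E_t\mid Q,\ell)/p_t,$$
so that $\mathbb E[\rho_t\mid Q]=1$.

Draw $v,v'$ independently from the conditional law of the coefficient vector given $Q$. By privacy, their supports agree with probability $1/F$. Otherwise they are linearly independent, and the two corresponding events are independent over the choice of $\ell$. Therefore
$$\operatorname{Var}(\rho_t\mid Q)\le\frac1{Fp_t}\le\eta^2,\qquad\text{where }\eta=\sqrt{q^k/F}.$$
For any function with $0\le\psi(Q,\ell)\le e(Q)$, it follows that
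$$\big|\mathbb E[\psi\mid\mathcal E_t]-\mathbb E\psi\big|=\big|\mathbb E[(\rho_t-1)\psi]\big|\le a\eta .$$

Now average Lemma 1 conditionally on $\mathcal E_t$, with $U=U_t$ and $U'=U_{t+1}$. This gives
$$Na_{t+1}\ge S+a_t-(N+1)a\eta\ge(1-3\eta)S+a_t .$$
Since $a_0=0$ and $a_k\le a$, we obtain $1-\gamma\ge(1-3\eta)(1-N^{-k})$. Hence $\gamma\le N^{-k}+3\eta$.

Choose $k=\lfloor\log F/\log(qN^2)\rfloor$. Then $\eta\le N^{-k}$, so $\gamma\le4N^{-k}\le N^{2-k}$. This proves (1). ∎

### B. Achievability proof

Let $S=N-1$ and $G=\mathbb F_q^S$. A query is an element $x\in G^K$. Its answer is the symbol $\sum_j\langle x_j,X_j\rangle$, and nothing is sent if $x=0$.

A *$W$-tuple* is a list of $N$ queries
$$x,\quad x+y\otimes s_1,\quad\dots,\quad x+y\otimes s_S,$$
where $y\in\mathbb F_q^K$ has support exactly $W$ and $s_1,\dots,s_S$ is a basis of $G$. Differences of the answers determine $yX$.

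For a measure $\nu$ on $W$-tuples, let $\partial\nu$ be the sum of its $N$ marginals. A measure $\mu$ on $G^K$ is *$W$-tileable* if $\mu=\partial\nu$ for some $\nu\ge0$. We write $|\mu|$ for the total mass.

**Tiling protocol.** Suppose $\mu=\partial\nu_W$ with $\nu_W\ge0$ for every $W\in\mathbb W$.

*Step 1:* Given $W$, draw a $W$-tuple from $\nu_W/|\nu_W|$, independently of $v$. Let $y$ be its vector.

*Step 2:* Set $\alpha_j=v_j/y_j$ for $j\in W$. For $j\notin W$, draw $\alpha_j$ independently and uniformly from $\mathbb F_q^\times$. In all $N$ queries, multiply the $j$th entry by $\alpha_j$.

*Step 3:* Send the resulting queries to the servers in a uniformly random order.

**Lemma 2.** *The Tiling protocol is a linear PLT protocol with gain $\mu(0)/|\mu|$.*

*Proof.* After Step 2 the tuple has vector $v$, so the demand is recoverable. Because $v$ is uniform given $W$, the vector $\alpha$ is uniform on $(\mathbb F_q^\times)^K$ and independent of $W$ and the tuple. Before scaling, each server's query has law $\mu/|\mu|$ for every $W$. This proves privacy. The expected download is $N(1-\mu(0)/|\mu|)$ for $N-1$ desired symbols. ∎

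It remains to find a measure with $\mu(0)\ge1$ and small mass that is tileable for every $W$. We grow a tree of tuples from the zero query. After $T$ levels its leaves are uniform in all but at most $Tm$ coordinates, and a multiple of the uniform measure absorbs them.

*The tree.* Let $\xi_1,\dots,\xi_{T/2}$ represent the nonzero linear functionals on $G$ up to scalars. For each $i$, let $B_{2i-1}=B_{2i}$ be a basis of $G$ on which $\xi_i$ equals $1$.

Since $q\ge3$, every field element is a sum of two nonzero elements. So there is a random vector $(c_1,\dots,c_T)\in(\mathbb F_q^\times)^T$ whose pairs $(c_{2i-1},c_{2i})$ are independent and have uniformly distributed sums. For every choice of $s_t\in B_t$,
$$\sum_{t=1}^Tc_ts_t\ \text{ is uniform on }G.\tag{3}$$
Indeed, under $\xi_i$ the $i$th pair contributes a uniform term that is independent of the other terms. So every nonzero functional of the sum is uniform, which implies (3).

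Take an independent copy of $(c_1,\dots,c_T)$ for each coordinate $j\in[K]$. For a word $w=(W_1,\dots,W_t)$ over $\mathbb W$ with $t\le T$, let $y_i\in\mathbb F_q^K$ carry the copies of $c_i$ on $W_i$ and zeros elsewhere. Define
$$\pi(w)=\sum_{s_1\in B_1,\dots,s_t\in B_t}\operatorname{law}\Big(\sum_{i\le t}y_i\otimes s_i\Big).$$
This measure has mass $S^t$, and the empty word gives $\delta_0$.

For $t\ge1$, let $\tau(w)$ be the sum, over $s_1,\dots,s_{t-1}$, of the law of the $W_t$-tuple with first query $\sum_{i<t}y_i\otimes s_i$, vector $y_t$ and basis $B_t$. If $w^-$ is $w$ without its last letter, then
$$\partial\tau(w)=\pi(w^-)+\pi(w).\tag{4}$$

Let $u$ be the uniform probability measure on $G^K$. For a word of length $T$, each summand of $\pi(w)$ has independent coordinates. By (3), those in $\bigcap_iW_i$ are uniform, and at most $Tm$ coordinates lie outside this set. Hence, pointwise,
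$$\pi(w)\le S^Tq^{STm}u.\tag{5}$$

**Lemma 3.** *Let $\kappa=N\sum_{t=1}^TS^{t-1}$. If $0\le\beta\le Mu$ pointwise, then $\beta+\kappa Mu$ is $W$-tileable for every $W$.*

*Proof.* Let $\tau_t=\tau(W,\dots,W)$ with $t$ letters, and let $u_W$ be uniform on the queries that vanish outside $W$. By (3), (4) and the evenness of $T$,
$$\sum_{t=1}^T(-1)^{t-1}\partial\tau_t=\delta_0-S^Tu_W .$$
Let $*$ denote convolution, where a tuple is translated by translating all its queries. We have $\partial(u*\tau_t)=NS^{t-1}u$. Convolving the last display with $\beta$ therefore gives
$$\beta+\kappa Mu=S^T\beta*u_W+\partial\sum_{t=1}^T\big(Mu+(-1)^{t-1}\beta\big)*\tau_t .$$
Every measure $Mu\pm\beta$ is nonnegative. The first term is also $W$-tileable, because $\beta*u_W=\frac1N\partial(\beta*u_W*\tau_1)$. ∎

Let $\mathcal R$ be the set of words of length at most $T$ with no two consecutive letters equal, including the empty word. Put
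$$M=(SF)^Tq^{STm},\qquad \mu=\sum_{w\in\mathcal R}\pi(w)+\kappa Mu .$$

Fix $W$, and match each word $w\in\mathcal R$ ending in $W$ with $w^-$. By (4), each matched pair contributes a $W$-tileable measure. The unmatched words are those of length $T$ that do not end in $W$. By (5), their measures sum to at most $Mu$. Lemma 3 now shows that $\mu$ is $W$-tileable.

Finally, $\mu(0)\ge1$ and $|\mu|\le(2T+1)N^{2T}F^Tq^{STm}$. Lemma 2 gives (2). ∎

### C. Proof of Corollary 1

The capacity stays bounded away from $1-1/N$ exactly when $r_q$ is bounded. Necessity follows from (1) and $F\ge K$.

For sufficiency, let $b=\lceil3/\varepsilon\rceil$ and choose distinct points $z_1,\dots,z_K\in\{0,\dots,\lceil K^{1/b}\rceil-1\}^b$. For large $K$ and $i\ne j$, we have $0<\|z_i-z_j\|^2<q$. So the vector
$$y_W=\Big(\prod_{i\notin W}\|z_j-z_i\|^2\Big)_{j\in[K]}\in\mathbb F_q^K$$
has support exactly $W$. These vectors are evaluations of polynomials of degree at most $2m$ in $b$ variables. They therefore span a space of dimension $\rho\le\binom{2m+b}{b}$.

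Choose $\alpha$ as in Step 2 with $y=y_W$, and announce it. It is independent of $W$. Then apply the PC scheme to the $F$ scaled vectors. By [4, Theorem 1], one of finitely many linear functions of rank $\rho$ can be retrieved privately at rate $\Phi(1/N,\rho)$. Hence $r_q\le\rho$. ∎

## V. Proof of Theorem 2

### A. Converse proof

Let $Y$ be a finite-dimensional space and $\mathcal A\subseteq\mathbb F_q^K\otimes Y$. For a subspace $\Gamma\subseteq Y$, let $\mathcal A(\Gamma)=\mathcal A\cap(\mathbb F_q^K\otimes\Gamma)$, and let $\mathcal A/\Gamma$ be the image of $\mathcal A$ in $\mathbb F_q^K\otimes(Y/\Gamma)$. Define
$$h_{\mathcal A}(\lambda)=\max_\Gamma\big[\dim\mathcal A(\Gamma)-\lambda\dim\Gamma\big],$$
$$f_{\mathcal A}(v,\lambda)=\max_\Gamma\big[\dim\big((\mathcal A/\Gamma)\cap(v\otimes Y/\Gamma)\big)-\lambda\dim\Gamma\big].$$
Call $\mathcal A$ *$\lambda$-bounded* if $h_{\mathcal A}(\lambda)=0$.

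For $\Gamma\subseteq\Gamma'$, we have $(\mathcal A/\Gamma)(\Gamma'/\Gamma)\cong\mathcal A(\Gamma')/\mathcal A(\Gamma)$. So if $\Gamma$ attains $h_{\mathcal A}(\lambda)$, then
$$\mathcal A/\Gamma\text{ is }\lambda\text{-bounded},\qquad\dim\Gamma\le2h_{\mathcal A}(\lambda/2)/\lambda.\tag{6}$$
The second claim holds because $\dim\mathcal A(\Gamma)\ge\lambda\dim\Gamma$.

Recoverability will bound $f$ from below in terms of $h$. The smallness of the field will bound the average of $f$ from above in terms of $h$. In Lemmas 4–6, $(v_W)_{W\in\mathbb W}$ is any family of vectors in which $v_W$ has support exactly $W$.

**Lemma 4.** *If $\mathcal A$ is $\lambda$-bounded and $v_W\otimes\Theta_W\subseteq\mathcal A$ for subspaces $\Theta_W\subseteq Y$, then*
$$\sum_W\dim\Theta_W\le(\lambda+1)^d\dim\sum_W\Theta_W .$$
*If the vectors $v_W$ with $\Theta_W\ne0$ are linearly independent, the factor $(\lambda+1)^d$ can be replaced by $\lambda$.*

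*Proof.* In the independent case the spaces $v_W\otimes\Theta_W$ form a direct sum inside $\mathcal A(\sum_W\Theta_W)$, and the claim follows.

In general, we use induction on $\dim\sum_W\Theta_W$. Embed $Z=(\sum_W\Theta_W)^*$ in $\bigoplus_W\Theta_W^*$ by restriction, and assume $Z\neq0$. Let $P_j$ act on the summand $\Theta_W^*$ as the scalar $v_W(j)$. Let $\mathcal P$ be the span of the identity and the $P_j$. These operators commute.

The space $\sum_jP_jZ$ is the image of the transpose of the sum map $\bigoplus_W(v_W\otimes\Theta_W)\to\mathbb F_q^K\otimes\sum_W\Theta_W$. So its dimension is at most $\lambda\dim Z$. Choose a nonzero $Z'\subseteq Z$ minimizing $\lambda'=\dim\mathcal PZ'/\dim Z'$. Then $\lambda'\le\lambda+1$.

Following Petridis, we claim that $\dim\mathcal P^{i+1}Z'\le\lambda'\dim\mathcal P^iZ'$. Take a basis $g_1,g_2,\dots$ of $\mathcal P^i$, and put
$$Z_l=\Big\{z\in Z':g_lz\in\sum_{l'<l}g_{l'}Z'\Big\}.$$
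Adding $g_lZ'$ to the earlier spaces $g_{l'}Z'$ raises the dimension by $\dim Z'-\dim Z_l$. By commutativity, $g_l\mathcal PZ_l\subseteq\sum_{l'<l}g_{l'}\mathcal PZ'$. So adding $g_l\mathcal PZ'$ to the earlier spaces $g_{l'}\mathcal PZ'$ raises the dimension by at most
$$\dim\mathcal PZ'-\dim\mathcal PZ_l\le\lambda'(\dim Z'-\dim Z_l).$$
Summing over $l$ proves the claim. Thus $\dim\mathcal P^dZ'\le(\lambda+1)^d\dim Z'$.

The operator $\prod_{j\notin W}(1-P_j^{q-1})$ lies in $\mathcal P^d$, and it is the projection onto $\Theta_W^*$. Let $\Theta'_W\subseteq\Theta_W$ be the annihilator of the projection of $Z'$. Then
$$\sum_W(\dim\Theta_W-\dim\Theta_W')\le(\lambda+1)^d\dim Z'.$$
Since $Z'$ vanishes on $\sum_W\Theta'_W$, that sum has dimension at most $\dim Z-\dim Z'$. Apply the induction hypothesis to the $\Theta_W'$. ∎

Taking $\dim Y=1$ shows that a $\rho$-dimensional subspace of $\mathbb F_q^K$ contains at most $(\rho+1)^d$ of the $v_W$. Hence any $i$ of these vectors include at least $\max(1,i^{1/d}-1)\ge i^{1/d}/2$ independent ones. Remove such independent sets greedily. Since $d\ge2$, the family splits into at most
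$$\sum_{i=1}^F2i^{-1/d}\le4F^{1-1/d}\tag{7}$$
linearly independent subfamilies.

The next lemma allows each inclusion to hold only modulo a subspace. Put $k=\lceil\log_2F\rceil$.

**Lemma 5.** *Let $\mathcal A$ be $\lambda$-bounded with $\lambda\ge1$, and let $\mathcal J\subseteq\mathbb W$. Suppose that $v_W\otimes\Theta_W\subseteq\mathcal A+\mathbb F_q^K\otimes\Gamma_W$ for $W\in\mathcal J$, and that $\dim\sum_{\mathcal J}\Theta_W\le n$. Then*
$$\sum_{\mathcal J}\dim\Theta_W\le3bn+16bk\sum_{\mathcal J}\dim\Gamma_W$$
*with $b=(2\lambda+1)^d$. If the vectors $v_W$, $W\in\mathcal J$, are independent, one may take $b=2\lambda$.*

*Proof.* Write $g_W=\dim\Gamma_W$. We prove by induction on $i$, for all such data and all real $n>0$, that
$$\sum_{\mathcal J}\dim\Theta_W\le2bn+16bi\sum_{\mathc" J}g_W+2^{-i}|\mathcal J|n .$$
The case $i=0$ is trivial, and $i=k$ gives the lemma.

Let $i\ge1$. An index with $g_W>n/8$ satisfies $\dim\Theta_W\le8g_W$, so it may be discarded. Split the remaining indices greedily into at most $1+8\sum g_W/n$ groups, each with $\sum g_W\le n/4$.

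For one group $\mathcal I$, let $\Gamma_0=\sum_{\mathcal I}\Gamma_W$. Choose $\Gamma\supseteq\Gamma_0$ maximizing $\dim\mathcal A(\Gamma)-2\lambda\dim\Gamma$. Then $\mathcal A/\Gamma$ is $2\lambda$-bounded. The maximum lies between $-2\lambda\dim\Gamma_0$ and $-\lambda\dim\Gamma$, so $\dim\Gamma\le2\dim\Gamma_0\le n/2$.

By Lemma 4 applied to $\mathcal A/\Gamma$, the images of the $\Theta_W$, $W\in\mathcal I$, have total dimension at most $bn$. The induction hypothesis applies to the spaces $\Theta_W\cap\Gamma$, with $n/2$ in place of $n$. Adding the two bounds gives
$$\sum_{\mathcal I}\dim\Theta_W\le2bn+16b(i-1)\sum_{\mathcal I}g_W+2^{-i}|\mathcal I|n .$$
Summing over the groups completes the induction. ∎

**Lemma 6.** *Let $\mathcal A\subseteq\mathbb F_q^K\otimes\mathbb F_q^S$ be arbitrary. Let $\sigma\ge1$ and $2\lambda=(2\sigma+1)^d$. Then*
$$\frac1F\sum_Wf_{\mathcal A}(v_W,64k\lambda)\le\frac2\lambda h_{\mathcal A}(\lambda/2)+48\lambda F^{-1/d}h_{\mathcal A}(\sigma/2)+\frac{6\lambda S}F .$$

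*Proof.* Choose $\Gamma_W$ attaining $f_{\mathcal A}(v_W,64k\lambda)$, and let $g_W=\dim\Gamma_W$. Lift the intersection in the definition of $f$ to a subspace $\Theta_W\subseteq\mathbb F_q^S$ of the same dimension. Then
$$v_W\otimes\Theta_W\subseteq\mathcal A+\mathbb F_q^K\otimes\Gamma_W,\qquad f_{\mathcal A}(v_W,64k\lambda)=\dim\Theta_W-64k\lambda g_W .$$

Let $Y_1$ attain $h_{\mathcal A}(\lambda)$, and let $Y_2$ attain $h_{\mathcal A}(\sigma)$. Let $\Theta^1_W$ be the image of $\Theta_W\cap Y_2$ modulo $Y_1$, and let $\Theta_W^2$ be the image of $\Theta_W$ modulo $Y_2$. Then
$$\dim\Theta_W\le\dim Y_1+\dim\Theta_W^1+\dim\Theta_W^2 .$$

Apply Lemma 5 to the $\lambda$-bounded space $\mathcal A/Y_1$, once for each independent subfamily in (7). This gives
$$\sum_W\dim\Theta^1_W\le24\lambda F^{1-1/d}\dim Y_2+32k\lambda\sum_Wg_W .$$
Apply it also to the $\sigma$-bounded space $\mathcal A/Y_2$ and the whole family. Here $b=(2\sigma+1)^d=2\lambda$, so
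$$\sum_W\dim\Theta^2_W\le6\lambda S+32k\lambda\sum_Wg_W .$$
Add these estimates, and bound $\dim Y_1$ and $\dim Y_2$ by (6). ∎

Now fix a linear protocol with gain $\gamma>0$, and let $\mathcal A$ be the answer space of a uniformly random server. Then $(N-1)\,\mathbb E\dim\mathcal A=(1-\gamma)S$. The function
$$\Psi(\lambda)=\gamma+\mathbb E\,h_{\mathcal A}(\lambda)/S$$
is nonincreasing and lies between $\gamma$ and $2$.

**Lemma 7.** *For every $\lambda>0$, $\ \Psi(\lambda+1)\le\mathbb E f_{\mathcal A}(v,\lambda)/S$.*

*Proof.* Fix a realization and a server $n$. For $i\ne n$, let $\Gamma_i$ attain $h_{\mathcal A_i}(\lambda+1)$, and put $\Gamma=\sum_{i\ne n}\Gamma_i$.

By recoverability, $v\otimes\mathbb F_q^S/\Gamma$ lies in $\sum_i\mathcal A_i/\Gamma$. Its intersection with $\mathcal A_n/\Gamma$ therefore has dimension at least
$$S-\dim\Gamma-\sum_{i\ne n}\big(\dim\mathcal A_i-\dim\mathcal A_i(\Gamma)\big).$$
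Since $\mathcal A_i(\Gamma)\supseteq\mathcal A_i(\Gamma_i)$ and $\dim\Gamma\le\sum_{i\ne n}\dim\Gamma_i$, we get
$$f_{\mathcal A_n}(v,\lambda)\ge S-\sum_{i\ne n}\dim\mathcal A_i+\sum_{i\ne n}h_{\mathcal A_i}(\lambda+1).$$
Averaging gives $\mathbb Ef_{\mathcal A}(v,\lambda)\ge\gamma S+(N-1)\,\mathbb E\,h_{\mathcal A}(\lambda+1)$, which proves the lemma. ∎

Given $\mathcal A$, the support of $v$ is uniform by privacy. Apply Lemma 6 with each $v_W$ chosen to maximize $f_{\mathcal A}(\cdot,64k\lambda)$ among vectors with support $W$. Together with Lemma 7, this gives
$$\Psi(64k\lambda+1)\le\frac2\lambda\Psi(\lambda/2)+48\lambda F^{-1/d}\,\Psi(\sigma/2)+\frac{6\lambda}F .\tag{8}$$

Take any sequence of such protocols with $K\to\infty$ and with $N,q,m$ fixed. For $c>0$, put
$$\theta(c)=\liminf_{K\to\infty}\big(-\log_F\Psi(F^c)\big),\qquad\theta_0=\inf_{c>0}\theta(c).$$
The function $\theta$ is nonnegative and nondecreasing.

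Suppose that $\theta_0<1$, and let $\delta=\frac12\min(1/d,1-\theta_0)$. For $0<c''<c<c'\le\delta$, use (8) with $\lambda=F^c$. Since $k=F^{o(1)}$ and $\sigma=F^{c/d+o(1)}$,
$$\theta(c')\ge\min\{c+\theta(c''),\ 1/d-c+\theta_0,\ 1-c\}\ge\min\{c+\theta(c''),\ \theta_0+\delta\}.$$
Apply this along an increasing sequence of arbitrarily many points in $[c'/2,c']$. Each step adds at least $c'/2$ until the value $\theta_0+\delta$ is reached. Hence $\theta(c')\ge\theta_0+\delta$ for every $c'\le\delta$, which contradicts the definition of $\theta_0$.

So $\theta_0\ge1$, and $\gamma\le\Psi(F)\le F^{-1+o(1)}$. This proves part (i). ∎

### B. Achievability proof

Let $N=2$ and $S=1$. A $W$-tuple is now a pair of vectors that differ exactly on $W$. For each $m$-set $J$, let $\pi_J$ be uniform on the vectors of $\mathbb F_q^K$ whose zero set is exactly $J$. We show that
$$\mu=\delta_0+\sum_{|J|=m}\pi_J$$
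is $W$-tileable for every $W$.

Let $J_0=[K]\setminus W$. The pairs $(0,y)$ with $y\sim\pi_{J_0}$ tile $\delta_0+\pi_{J_0}$.

Call two $m$-sets $J,J'\ne J_0$ *adjacent* if $J\cap J_0=J'\cap J_0$ and $J\cap J'\cap W=\emptyset$. With $t=|J\cap W|$, the set $J$ has $\binom{D-t}t$ neighbors. This number is positive because $D\ge2m$, and it is the same for adjacent sets.

For adjacent $J,J'$, couple $x\sim\pi_J$ and $x'\sim\pi_{J'}$ independently across coordinates:

- On $J_0$, make them equal.
- On $(J\cup J')\cap W$, exactly one of them vanishes in each coordinate.
- On the rest of $W$, use a uniform ordered pair of distinct nonzero elements. Such pairs exist because $q\ge3$.

Then $(x,x')$ is a $W$-tuple. Giving each unordered adjacent pair the weight $1/\binom{D-t}t$ tiles $\sum_{J\ne J_0}\pi_J$.

By Lemma 2 the gain is $1/(F+1)$, so the rate is $\frac12+\frac1{2F}$. This proves part (ii). ∎

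**Example 1.** Let $q=3$, $N=2$, $K=5$ and $D=4$, and suppose the demand omits $X_5$. With probability $1/3$, one server is asked for the demand and the other for nothing. Otherwise, the two queries agree at coordinate 5, and each vanishes at a different one of the first four coordinates. For instance, the demand $X_1+X_2+X_3+X_4$ can be obtained as
$$(X_1+2X_3+2X_4+X_5)-(2X_2+X_3+X_4+X_5).$$
Whatever the support, a server sees the zero query with probability $1/6$, and a query with a single zero at $j$ with probability $1/6$ for each $j$. The rate is $3/5$.

A two-dimensional code containing all five supports would need five distinct points on the projective line over $\mathbb F_3$, which has only four. So every two-stage protocol has rate at most $\Phi(1/2,3)=4/7<3/5$.

## References

[1] F. Kazemi and A. Sprintson, "Multi-server private linear transformation with joint privacy," arXiv:2108.09843, 2021.

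[2] N. Esmati and A. Heidarzadeh, "Multi-server private linear computation with joint and individual privacy guarantees," arXiv:2108.09271, 2021.

[3] A. Heidarzadeh, N. Esmati, and A. Sprintson, "Single-server private linear transformation: The joint privacy case," arXiv:2106.05220, 2021.

[4] H. Sun and S. A. Jafar, "The capacity of private computation," arXiv:1710.11098, 2017.

[5] H. Sun and S. A. Jafar, "The capacity of private information retrieval," *IEEE Trans. Inf. Theory*, 2017.

[6] Z. Chen, Z. Wang, and S. A. Jafar, "The capacity of $T$-private information retrieval with private side information," arXiv:1709.03022, 2017.

[7] L. Erhili and A. Heidarzadeh, "Achieving capacity of PIR with private side information with low sub-packetization and without MDS codes," arXiv:2401.16630, 2024.

[8] Y. Lu and S. A. Jafar, "On single server private information retrieval with private coded side information," arXiv:2202.07693, 2022.

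[9] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, "Private information retrieval," *Proc. FOCS*, 1995.

[10] N. B. Shah, K. V. Rashmi, and K. Ramchandran, "One extra bit of download ensures perfectly private information retrieval," *Proc. ISIT*, 2014.

[11] C. Tian, H. Sun, and J. Chen, "Capacity-achieving private information retrieval codes with optimal message size and upload cost," *IEEE Trans. Inf. Theory*, 2019.

[12] R. Impagliazzo, L. A. Levin, and M. Luby, "Pseudo-random generation from one-way functions," *Proc. STOC*, 1989.

[13] G. Petridis, "New proofs of Plünnecke-type estimates for product sets in groups," *Combinatorica*, 2012.

[14] C. Lecouvey, "Plünnecke and Kneser type theorems for dimension estimates," *Combinatorica*, 2014.
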